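# Countdown Proofs for Control Envelope Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the two central theorems behind CESAR, the control envelope synthesis method of Kabra, Laurent, Mitsch and Platzer for time-triggered hybrid systems. The first identifies an optimal envelope and follows directly from the semantics of loops. The second, harder theorem says that fallbacks with boundedly many switches between permanent actions define controllable invariants. We attach a countdown to the state, so that every fallback consists of holding one action against one fixed postcondition. A single composition property then covers all unrolling depths, with no loop elimination and no inductive controllability hypothesis. The published statement of the second theorem omits a side condition. We show that it holds exactly when every state from which some permanent action necessarily ends outside the evolution domain is safe. Conjoining the safety property to the invariants removes the need for this condition.

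**Keywords:** Hybrid systems · Controllable invariants · Differential game logic

## 1 Introduction

A controller that wakes up only from time to time must choose actions that keep the system safe until its next turn and leave it a safe choice then. A *control envelope* records such choices as an invariant together with one guard per action. Kabra, Laurent, Mitsch and Platzer [4] synthesize envelopes from hybrid games. They show that a game formula $I^{\mathrm{opt}}$ yields an optimal envelope [4, Thm. 1], and that its loop-free approximations $I^n$ are controllable invariants [4, Thm. 3]. The case $n=0$ is [4, Thm. 2].

The difficulty lies in the second result. The game defining $I^n$ lets the controller hold an action for a long, preannounced time, whereas the real controller is interrupted at times chosen by its environment. The original proof bridges this gap twice. For $n=0$, it shows by induction on the number of cycles that a control loop collapses into one continuous evolution. For larger $n$, it runs a second induction, supported by a lemma that shifts time windows.

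This paper bridges the gap once. The time left until the planned switch becomes part of the state, and holding an action forever becomes an infinite countdown. The winning condition then stays fixed as time passes. It remains to observe that whatever can be reached after one cycle could already be reached before it.

**Contributions.** In the setting of [4], recalled in Section 3.1, this paper provides:

- a direct proof of the optimality theorem, by the classical fixpoint argument.
- one argument showing that $\mathsf{safe}\wedge I^n$ is a controllable invariant for all $n$, including $n=0$ and the unbounded version $n=\omega$.
- a necessary and sufficient condition on the evolution domain for $I^n$ itself to be a controllable invariant. Read literally, [4, Thms. 2 and 3] can fail. We prove them in every instance where they are true.

The dual-game optimality test and the reduction oracle of [4] are separate results and are not treated here.

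## 2 Background: Differential Game Logic

We use only the semantics of differential game logic [7]. A state assigns a real number to each variable. A formula is identified with the set of states satisfying it, so a valid implication is an inclusion.

A program $\alpha$ without the dual operator $^d$ denotes a relation between states, and $[\alpha]X$ holds where all runs of $\alpha$ end in $X$. For such programs, $[\alpha]$ distributes over intersections. Two of them are equivalent games exactly when their relations agree, as one sees by taking $X$ to be the complement of a single state.

The runs of $\{x'=f(x)\,\&\,Q\}$ are *flows*. A flow of duration $s\ge0$ is a solution on $[0,s]$ that satisfies $Q$ throughout and leaves other variables unchanged. No flow starts outside $Q$, not even one of duration zero.

For a general game $\alpha$, the set $[\alpha]X$ consists of the states from which Demon, who plays the controller, can enforce $X$. It is monotone in $X$. Table 1 lists the cases needed below.

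**Table 1.** Demon's winning regions.

| Game | Winning region for goal $X$ |
|---|---|
| $\alpha;\beta$ | $[\alpha][\beta]X$ |
| $\alpha\cap\beta$ | $[\alpha]X\cup[\beta]X$ |
| $?Q$ | $Q\to X$ |
| $?Q^d$ | $Q\wedge X$ |
| $(\theta:=*;\,?\theta\ge0)^d$ | $\exists\theta{\ge}0\;X$ |
| $\alpha^*$ | the union of all $Z$ with $Z\subseteq X\cap[\alpha]Z$ |
| $\alpha^{\times\le n}$ | the $n$th iterate of $Z\mapsto X\cup[\alpha]Z$, starting from $X$ |
| $\alpha^\times$ | the least fixpoint of $Z\mapsto X\cup[\alpha]Z$ |

## 3 Approach

This section recalls the definitions of [4], introduces countdowns, and states the results. Appendix A contains all proofs. None of them uses a result of [4].

### 3.1 Problem Definition

A synthesis problem consists of quantifier-free formulas $\mathsf{assum}$, $\mathsf{safe}$ and $\mathsf{domain}$, finitely many discrete dual-free programs $\mathsf{act}_i$, a constant $T>0$, and dynamics $x'=f(x)$. Actions may be nondeterministic. Write

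$$\mathsf{plant}_b\equiv t:=0;\ \{x'=f(x),\,t'=1\ \&\ \mathsf{domain}\wedge t\le b\},$$

$$\mathsf{plant}\equiv\mathsf{plant}_T,\qquad \mathsf{cyc}_i\equiv\mathsf{act}_i;\mathsf{plant}.$$

The following assumptions are in force throughout.

1. The auxiliary variables $t$ and $\theta$ do not occur in the problem data.
2. Each action has a run from every state and writes no variable of $\mathsf{safe}$.
3. $\mathsf{assum}\subseteq[\mathsf{cyc}_i]\mathsf{assum}$ for all $i$.

**Definition 1 (Solution).** A *solution* is a pair $(I,G)$ of a formula $I$ and guards $G_i$ such that $J\equiv\mathsf{assum}\wedge I$ satisfies

$$J\subseteq\mathsf{safe},\qquad J\cap G_i\subseteq[\mathsf{cyc}_i]J\ \text{ for all }i,\qquad J\subseteq\bigcup_iG_i.\tag{1}$$

The first two conditions say that $J$ is a loop invariant proving
$$J\to[((\cup_i(?G_i;\mathsf{act}_i));\mathsf{plant})^*]\,\mathsf{safe}.$$
The third says that some action is enabled.

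**Definition 2 (Controllable Invariant).** A set $I$ is a *controllable invariant* if $I\subseteq\mathsf{safe}\cap\bigcup_i[\mathsf{cyc}_i]I$.

Every formula $I$ induces guards $\mathcal G(I)_i\equiv[\mathsf{cyc}_i]I$. These always satisfy the middle condition of (1), by Assumption 3 and distributivity. Hence

$$(I,\mathcal G(I))\text{ is a solution}\iff\mathsf{assum}\cap I\subseteq\mathsf{safe}\cap\bigcup_i[\mathsf{cyc}_i]I.\tag{2}$$

### 3.2 An Optimal Solution

Solutions are ordered as follows. We have $(I,G)\sqsubseteq(I',G')$ if $\mathsf{assum}\cap I\subseteq I'$ and, in addition, either $\mathsf{assum}\to\neg(I'\to I)$ is valid or $\mathsf{assum}\cap I\cap G_i\subseteq G'_i$ for all $i$. Define

$$I^{\mathrm{opt}}\equiv[((\cap_i\mathsf{act}_i);\mathsf{plant})^*]\,\mathsf{safe},\qquad G^{\mathrm{opt}}\equiv\mathcal G(I^{\mathrm{opt}}).$$

**Theorem 1.** *The pair $(I^{\mathrm{opt}},G^{\mathrm{opt}})$ is a solution, and every solution $(I,G)$ satisfies*

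$$\mathsf{assum}\cap I\subseteq I^{\mathrm{opt}},\qquad\mathsf{assum}\cap I\cap G_i\subseteq G_i^{\mathrm{opt}}\ \text{ for all }i.$$

*In particular, it is a maximum for $\sqsubseteq$.*

### 3.3 Fallback Games

**Definition 3 (Permanence).** Action $i$ is *permanent* if $\mathsf{act}_i;\mathsf{plant};\mathsf{act}_i$ and $\mathsf{act}_i;\mathsf{plant}$ are equivalent games. The set of such indices is $\mathsf P$.

Let $\mathsf{plant}_\infty\equiv\{x'=f(x),\,t'=1\ \&\ \mathsf{domain}\}$. The fallback games and their winning regions are

$$
\begin{aligned}
\mathsf{forever}&\equiv(\cap_{i\in\mathsf P}\mathsf{act}_i);\ \mathsf{plant}_\infty,\\
\mathsf{step}&\equiv(\theta:=*;\,?\theta\ge0)^d;\ (\cap_{i\in\mathsf P}\mathsf{act}_i);\ \mathsf{plant}_{\theta+T};\ ?\mathsf{safe}^d;\ ?t\ge\theta,\\
I^n&\equiv[\mathsf{step}^{\times\le n};\mathsf{forever}]\,\mathsf{safe},\\
I^\omega&\equiv[\mathsf{step}^{\times};\mathsf{forever}]\,\mathsf{safe}.
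\end{aligned}
$$

By Table 1,

$$I^0=[\mathsf{forever}]\mathsf{safe},\qquad I^{n+1}=I^0\cup[\mathsf{step}]I^n,\qquad I^\omega=I^0\cup[\mathsf{step}]I^\omega.\tag{3}$$

The sets $I^n$ increase, since they are iterates of a monotone map and $I^0\subseteq I^1$. So (3) agrees with the recurrence $I^{n+1}=I^n\cup[\mathsf{step}]I^n$ also used in [4].

None of these sets depends on $t$ or $\theta$. For $I^0$ this follows from Assumption 1, and $\mathsf{step}$ overwrites both variables before reading them. When discussing fallbacks, we therefore omit $t$ and $\theta$ from states. From now on, "flow" means a flow of $\{x'=f(x)\,\&\,\mathsf{domain}\}$.

### 3.4 Countdowns

Pair a state $\sigma$ with a countdown $\theta\in\mathbb R\cup\{\infty\}$, where $\infty-s=\infty$. The countdown keeps running after it reaches zero.

**Definition 4 (Move).** If a run of $\mathsf{act}_i$ followed by a flow of duration $s$ leads from $\sigma$ to $\nu$, then an *$i$-move* of duration $s$ leads from $(\sigma,\theta)$ to $(\nu,\theta-s)$. The move is an *$i$-cycle* if $s\le T$.

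Apart from the countdown, the $i$-cycles are exactly the runs of $\mathsf{cyc}_i$. Permanence enters the argument only through the next lemma.

**Lemma 1.** *If $i\in\mathsf P$, then an $i$-cycle followed by an $i$-move can be replaced by a single $i$-move with the same endpoints.*

Intuitively, the system must stay safe until the switch is overdue by $T$, and must lie in the target set $X$ whenever the switch may take place.

**Definition 5 (Good Pair).** A pair $(\nu,\rho)$ is *good* for a set $X$ if

$$\rho\ge-T\ \to\ \bigl(\nu\in\mathsf{safe}\ \wedge\ (\rho\le0\to\nu\in X)\bigr).$$

Let $H(X)$ be the set of states $\sigma$ that have a *witness* $(i,\theta)\in\mathsf P\times[0,\infty]$, meaning that every $i$-move from $(\sigma,\theta)$ ends in a pair that is good for $X$.

Finite countdowns describe $\mathsf{step}$, and the infinite one describes $\mathsf{forever}$. Thus all fallback regions have the same form. We use the conventions $I^{-1}=\emptyset$ and $\omega-1=\omega$.

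**Lemma 2.** *For every $n\in\mathbb N\cup\{\omega\}$, we have $I^{n-1}\subseteq I^n=H(I^{n-1})$.*

### 3.5 Controllability of Fallbacks

After one cycle, either the countdown has expired and the state lies in the target, or the current action and countdown are still a witness. This gives preservation of $I^n$.

Safety of the *initial* state needs separate care, because Demon wins vacuously if no flow can start. Define

$$\mathsf{blocked}\equiv\bigvee_{i\in\mathsf P}[\mathsf{act}_i]\neg\mathsf{domain}.$$

**Theorem 2.** *Let $n\in\mathbb N\cup\{\omega\}$.*

*(a) We have $I^n\subseteq\bigcup_{i\in\mathsf P}[\mathsf{cyc}_i]\,(\mathsf{safe}\cap I^n)$. Hence $\mathsf{safe}\wedge I^n$ is a controllable invariant.*

*(b) We have $\mathsf{blocked}\subseteq I^n\subseteq\mathsf{safe}\cup\mathsf{blocked}$. Hence $I^n$ is a controllable invariant if and only if $\mathsf{blocked}\subseteq\mathsf{safe}$.*

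If $\mathsf{domain}$ is $\mathsf{true}$, then $\mathsf{blocked}$ is empty by Assumption 2. In general the condition in (b) can fail, and [4, Thms. 2 and 3] do not state it.

**Example.** The train of [4, Model 1] has permanent actions $a:=A$ and $a:=-B$, dynamics $p'=v,\ v'=a$, domain $v\ge0$, and safety property $e-p>0$. A state with $v=-1$ and $p=e$ is blocked. It satisfies every $I^n$ although it is unsafe.

The train's modeling assumptions include $v\ge0$, so this state does not affect its envelope. The following corollary gives the exact condition relative to $\mathsf{assum}$.

**Corollary 1.** *For every $n\in\mathbb N\cup\{\omega\}$, the following are equivalent:*

1. *$(I^n,\mathcal G(I^n))$ is a solution.*
2. *$\mathsf{assum}\wedge I^n$ is a controllable invariant.*
3. *$\mathsf{assum}\cap\mathsf{blocked}\subseteq\mathsf{safe}$.*

The third condition holds whenever $\mathsf{assum}$ implies $\mathsf{domain}$ and no action writes a variable of $\mathsf{domain}$, because $\mathsf{assum}\cap\mathsf{blocked}$ is then empty. All eight benchmarks of [4] are of this kind.

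## 4 Comparison of Proofs

Table 2 compares the present arguments with those in [4, Appendix B].

**Table 2.** Proof ingredients. Numbers in the middle column refer to [4].

| Task | Original proof | This paper |
|---|---|---|
| Optimality | Lemmas 1–4, an intermediate solution, and transitivity of $\sqsubseteq$ | Direct comparison with $I^{\mathrm{opt}}$ |
| Relating cycles to long flows | Loop elimination by induction on the number of cycles (Lemma 5) | Absorption of one cycle |
| Passage of time | Shift lemma for a two-parameter reach-avoid formula (Lemma 6) | The same absorption, since the postcondition is fixed |
| Controllability of $I^0$ | Separate proof through loops (Theorem 2) | Instance of the common argument |
| Controllability of $I^{n+1}$ | Induction on $n$, with four sequent derivations in the step | Instance of the common argument |

Some of the saving in length comes from reasoning semantically instead of in a sequent calculus. The structural savings do not depend on that choice. The proof of Theorem 2 never mentions the loop $\mathsf{cyc}_i^*$, and it never needs to know that $I^{n-1}$ is controllable. It uses only $I^{n-1}\subseteq I^n$, which is why $n=\omega$ requires no extra work. It also uses only one of the two inclusions in the definition of permanence, and it does not use uniqueness of solutions to the differential equation.

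## 5 Related Work

*Control envelope synthesis* in the form studied here is due to Kabra et al. [4], the closest earlier work. The problem, the games and the notion of permanence are theirs. So are the strategy of repeating an action with a reduced timeout and the distinction between an expired and a running timeout. The present contribution is the common countdown form of the games, the resulting shorter proof, and the exact domain condition. The same authors later proved a maximality theorem for arbitrary hybrid games using subvalue maps [5, Thm. 7.2]. We know of no earlier proof of the unrolling theorem other than the one in [4].

*Maximal controlled invariants* and least restrictive controllers are classical [1, 9]. The proof of Theorem 1 is the standard greatest-fixpoint argument, going back to Tarski [8]. No new idea is claimed for it.

*Backup controllers* enlarge a control invariant set by the states from which a fixed policy reaches it safely [3], [2, Thm. 1]. The underlying principle, that the remainder of a feasible plan is feasible, is also familiar from model predictive control [6], and our proof is an instance of it. The backup theorem assumes an invariant target and allows switching at any instant, so it does not directly give Theorem 2.

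*Auxiliary clocks* are a standard device, available in this logic as differential ghosts [7]. Our use of Lemma 1 is a variant of the modal principle $\Box\varphi\to\Box\Box\varphi$ for transitive relations.

## 6 Conclusion

This paper reproves CESAR's optimality theorem and, with its exact side condition, the fallback unrolling theorem. Once the switching deadline is part of the state, all fallback depths are handled by absorbing one cycle into a longer move. The safe part of every fallback region is a controllable invariant, and the whole region is one precisely when all blocked states are safe.

## A Proofs

### A.1 The Optimal Solution

*Proof of Theorem 1.* By Table 1, $I^{\mathrm{opt}}$ is the union of all controllable invariants. By monotonicity it is one itself, so it induces a solution by (2).

For any solution $(I,G)$, the conditions (1) make $J=\mathsf{assum}\cap I$ a controllable invariant. Therefore $J\subseteq I^{\mathrm{opt}}$, and

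$$J\cap G_i\subseteq[\mathsf{cyc}_i]J\subseteq[\mathsf{cyc}_i]I^{\mathrm{opt}}=G_i^{\mathrm{opt}}.\qquad\square$$

### A.2 The Fallback Invariants

*Proof of Lemma 1.* The combined run consists of $\mathsf{act}_i$, a flow of duration $s\le T$, $\mathsf{act}_i$ again, and a flow of some duration $r$. Its first three parts give a run of $\mathsf{act}_i;\mathsf{plant};\mathsf{act}_i$. This run ends with $t=s$, since actions do not write $t$.

Permanence gives a run of $\mathsf{act}_i;\mathsf{plant}$ with the same endpoints, including the final value of $t$. Its flow therefore also has duration $s$. Append the last flow to it. The differential equation is autonomous and both one-sided derivatives at the junction equal $f(x)$, so the result is a flow of duration $s+r$. $\square$

*Proof of Lemma 2.* The inclusion follows from Section 3.3 and the conventions. For the equality, Table 1 shows that $\sigma\in[\mathsf{step}]X$ exactly when there are $i\in\mathsf P$ and a real $\theta\ge0$ such that

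$$s\le\theta+T\ \to\ \bigl(\nu\in\mathsf{safe}\wedge(s\ge\theta\to\nu\in X)\bigr)$$

whenever $\mathsf{act}_i$ and a flow of duration $s$ lead from $\sigma$ to $\nu$. This condition says that $(\nu,\theta-s)$ is good for $X$. With $\theta=\infty$, goodness just means $\nu\in\mathsf{safe}$, which is the requirement defining $I^0$. Hence $H(X)=I^0\cup[\mathsf{step}]X$, and (3) gives the claim for $n\ne0$.

For $n=0$, it remains to see that $[\mathsf{step}]\emptyset\subseteq I^0$. With $X=\emptyset$, the displayed condition excludes flows of duration $\theta$. It also excludes longer flows, since they could be truncated at $\theta$. Every remaining flow ends in $\mathsf{safe}$, so $\sigma\in I^0$. $\square$

*Proof of Theorem 2.* Put $X=I^{n-1}$, so that $X\subseteq I^n=H(X)$ by Lemma 2. Let $\sigma\in I^n$ have witness $(i,\theta)$.

(a) Let an $i$-cycle lead from $(\sigma,\theta)$ to $(\nu,\rho)$. This pair is good and $\rho\ge\theta-T\ge-T$, so $\nu$ is safe.

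- If $\rho\le0$, goodness also gives $\nu\in X\subseteq I^n$.
- If $\rho>0$, Lemma 1 shows that every pair reached by an $i$-move from $(\nu,\rho)$ is reached by an $i$-move from $(\sigma,\theta)$, and so is good. Thus $(i,\rho)$ witnesses $\nu\in H(X)=I^n$.

(b) If $\sigma$ is not blocked, some run of $\mathsf{act}_i$ leads from $\sigma$ to a state $\nu\in\mathsf{domain}$. Adding a flow of duration zero makes this a cycle, so $\nu$ is safe as in (a). By Assumption 2, $\sigma$ is safe too. This proves $I^n\subseteq\mathsf{safe}\cup\mathsf{blocked}$.

A blocked state has no $j$-move for some $j\in\mathsf P$, so $(j,\infty)$ is vacuously a witness for it. This proves $\mathsf{blocked}\subseteq I^n$.

By (a), $I^n$ is a controllable invariant exactly when $I^n\subseteq\mathsf{safe}$. The two inclusions make this equivalent to $\mathsf{blocked}\subseteq\mathsf{safe}$. $\square$

*Proof of Corollary 1.* Theorem 2(a) and Assumption 3 give

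$$\mathsf{assum}\cap I^n\subseteq\bigcup_i[\mathsf{cyc}_i]\,(\mathsf{assum}\cap I^n).$$

By (2) and Definition 2, each of the first two statements is therefore equivalent to $\mathsf{assum}\cap I^n\subseteq\mathsf{safe}$. By the inclusions in Theorem 2(b), so is the third. $\square$
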